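# Voting with Posterior Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbard–Satterthwaite theorem and its relatives rule out good strategy-proof voting rules for three or more candidates. Leung, Lui and Pass showed that good rules do exist in large elections if voters hold coarse i.i.d. beliefs. One such belief arises by observing $\ell$ sample ballots and collapsing the Bayesian posterior to its mean. We ask what happens if voters keep the posterior. For a fixed number $m\ge3$ of candidates and the uniform prior, we show that the largest number of dissenters, out of $n$ voters, that a strategy-proof rule can always overrule is $\Theta(n/\ell^2)$, up to rounding. A qualitative version of this impossibility holds for every prior with a positive Lipschitz density. In contrast, for a class of "rough" priors, fixed $\ell$ and large $n$, every continuous Pareto efficient rule can be uniformly approximated by rules that are exactly strategy-proof and exactly Pareto efficient. This class contains Hölder densities arbitrarily close to the uniform one.

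## 1 Introduction

A voting rule is *strategy-proof* if no voter can gain by misreporting her ranking. With at least three candidates, the only deterministic onto rules with this property are dictatorships [Gib73, Sat75], and the only Pareto efficient randomized ones are lotteries over dictatorships [Gib77]. Uncertainty alone does not help. An anonymous Pareto efficient rule that is strategy-proof whenever the other ballots are believed to be i.i.d. must be the *random dictatorship*, which elects the top choice of a random voter [McL11, LLP15].

Leung, Lui and Pass [LLP14] found a way out. If the probabilities in an i.i.d. belief lie on a coarse grid and the electorate is large, then close variants of plurality and instant-runoff voting are strategy-proof for coarse utilities. One of their arguments for coarseness is Bayesian [LLP14, Appendix B]. A voter starts with the uniform prior on the unknown distribution $\phi$ of rankings, observes $\ell$ samples, and obtains a Dirichlet posterior. She then replaces the posterior by its mean, which is a coarse belief.

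**What if the voters keep their posteriors?** The last step leaves the voter's forecast of any single ballot unchanged, but it changes her forecast of the election. After a handful of observations she becomes almost certain of the final vote shares, whereas a Bayesian would remain uncertain. Call a rule *$(\mu,\ell)$-strategy-proof* if truthful voting is optimal under every posterior that arises from the prior $\mu$ and at most $\ell$ observations. This is a finite list of beliefs, and the list does not grow with the number $n$ of voters. One might therefore expect good rules to exist for large $n$.

We test this against a modest requirement. A rule *overrules $k$ dissenters* if it elects $x$ with certainty whenever all but at most $k$ voters rank $x$ first. Unanimity is the case $k=0$, and plurality overrules any $k<n/2$. Throughout, the number $m\ge3$ of candidates is fixed.

**Theorem 1 (Informal).** *For the uniform prior and $\ell\ge1$ observations, the largest number of dissenters that a strategy-proof rule can overrule is $\Theta(n/\ell^2)$, up to rounding. Once $k$ exceeds a constant multiple of $n/\ell^2$, every strategy-proof rule lets some candidate with at most $k$ dissenters lose with probability $\Omega(k/n)$, as the random dictatorship does.*

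Thus a constant number of observations makes it impossible to always elect the first choice of a majority. With three candidates and $n$ large, thirteen observations suffice (Example 15). After order $\sqrt n$ observations, not even one dissenter can be overruled. If the same voters collapse their posteriors, then for fixed $\ell$ and large $n$ the rules of [LLP14] overrule $n/3$ dissenters, except with exponentially small probability.

**Does the prior matter?** The impossibility is not special to Dirichlet posteriors, and it survives the restriction to coarse utilities.

**Theorem 2 (Informal).** *Fix a prior with a positive Lipschitz density, and $\kappa\in(0,1]$. There are $\ell$ and $\delta>0$, independent of $n$, such that every rule that is strategy-proof for $\ell$ observations lets some candidate with at most $\lceil\kappa n\rceil$ dissenters lose with probability $\Omega(\kappa)$. This holds even if utilities are $\delta$-coarse and voters ignore gains of up to $\delta/n$.*

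This might suggest that good rules need discrete priors. They do not.

**Theorem 3 (Informal).** *Fix a rough prior (Definition 7) and any $\ell$. For large $n$, every continuous Pareto efficient rule can be uniformly approximated by anonymous rules that are exactly Pareto efficient and strictly strategy-proof for $\ell$ observations.*

A prior is rough if it gives positive probability, however small, to every coarse belief. There are also rough priors whose densities are Hölder continuous of every exponent below $1$ and are arbitrarily close to the uniform density. So "Lipschitz" cannot be weakened to "Hölder" in Theorem 2.

### 1.1 Our Techniques

**Step 1: Reducing to a small electorate.** Given a rule for $n$ voters, we define a rule for $\ell-1$ voters. It treats their ballots as observations, draws $\phi$ from the posterior, draws $n$ ballots from $\phi$, and applies the given rule. For the uniform prior, integration by parts shows that this small rule is strategy-proof in the classical sense. Gibbard's constraints therefore return, with the size of the sample in place of the size of the electorate.

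**Step 2: Reaching the scale $1/\ell^2$.** A single posterior resolves vote shares near unanimity only to within $1/\ell$. To do better we take signed combinations of posteriors, obtained from a Jackson kernel on the unit sphere of $\mathbb C^{m!}$. The smoothed rule still satisfies Gibbard's equalities, so its probability of rejecting the leader grows roughly linearly in the share of dissenters. Overruling dissenters would force superlinear growth.

**Step 3: The constructions.** For the uniform prior, we perturb the random dictatorship by a function orthogonal to all low-degree polynomials, which no voter can detect. For a rough prior, uniformly tiny perturbations of a rule can have arbitrarily large effects on incentives. We use them to cancel every incentive to lie.

**Discussion.** Our results do not contradict [LLP14]. They show that collapsing or discretizing a smooth posterior is essential to that approach. Our constants depend on $m$ and are not optimized. Theorem 2 gives no explicit bound on $\ell$. In Theorem 3 the rule depends on the prior, and we do not bound the required $n$. We also do not classify the priors covered by neither theorem.

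### 1.2 Other Related Work

The closest impossibility results are [McL11, LLP14, LLP15]. They assume strategy-proofness for all i.i.d. beliefs, which implies $(\mu,\ell)$-strategy-proofness for all $\mu$ and $\ell$. Carroll's bounds on the gain from manipulation [Car13] likewise take the worst case over i.i.d. beliefs. We use only finitely many full-support beliefs and do not assume anonymity. In exchange our conclusion concerns nearly unanimous profiles, and Theorem 6 shows that the rule need not be a random dictatorship. Lemma 16 adapts the stability argument of [LLP14, LLP15], which builds on [Gib77].

Majumdar and Sen [MS04] study incentive compatibility under independent beliefs. Positive results are known for beliefs correlated with the voter's own ranking [BMS15, HLP23]. Núñez and Pivato [NP19] approximate arbitrary rules by truthful ones when near-ties are believed to be sufficiently unlikely. Under a smooth prior, however, ties have probability of order $1/n$ [CR81]. Birrell and Pass [BP11] obtain good rules when gains of $O(1/n)$ are ignored, so the tolerance in Theorem 2 has the right order.

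Several tools are borrowed. Our small rule is a form of the Bayesian bootstrap [Rub81], and its expectation under i.i.d. ballots is given by the Bernstein–Durrmeyer operator [Der85]. Jackson kernels on spheres are classical [NS64]. Our use of Markov's inequality follows the lower bound for the approximate degree of OR [NS94].

### 1.3 Outline of Paper

Section 2 gives the definitions. Section 3 presents the constructions, and Section 4 the impossibility results. Deferred proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal C$ be a set of $m\ge3$ candidates and $\mathcal P$ the set of their $D=m!$ rankings. A *voting rule* is a map $v:\mathcal P^n\to\Delta(\mathcal C)$, and $v_x$ is the probability that it elects $x$. It is *anonymous* if it ignores the order of the ballots. It is *Pareto efficient* if $v_y=0$ whenever all voters rank some $x$ above $y$. A utility $u\in[0,1]^{\mathcal C}$ is *consistent* with $P$ if it strictly decreases down the ranking $P$. Such a utility is *$\delta$-coarse* if its values are at least $\delta$ apart.

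**Definition 4 (Error).** A *dissenter from $x$* is a voter whose top choice is not $x$. We write $\operatorname{err}_k(v)$ for the maximum of $1-v_x(\boldsymbol P)$ over all candidates $x$ and all profiles $\boldsymbol P$ with at most $k$ dissenters from $x$.

The random dictatorship $v_{dict}$ has $\operatorname{err}_k(v_{dict})=k/n$.

Write $\Delta=\Delta(\mathcal P)$, let $e_P$ be its vertices, and let $\lambda$ be the uniform probability measure on $\Delta$. For $\phi\in\Delta$, let $s_x(\phi)$ be the mass of the rankings with $x$ on top. For a vector $c$ of nonnegative integers indexed by $\mathcal P$, put $|c|=\sum_Pc_P$, $c!=\prod_Pc_P!$ and $\phi^c=\prod_P\phi_P^{c_P}$. Recall that
$$\int\phi^c\,d\lambda=\frac{(D-1)!\,c!}{(|c|+D-1)!}.\tag{1}$$
Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $m$.

### 2.1 Strategy-Proofness with respect to Posterior Beliefs

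A *prior* is a probability measure $\mu$ on $\Delta$. A voter who observes samples from $\phi$ with counts $c$ has the *posterior* $\mu_c\propto\phi^c\mu$, defined when $\int\phi^cd\mu>0$. She regards the other $n-1$ ballots as further independent samples from $\phi$. If voter $i$ reports $P$, she therefore expects the lottery
$$Q_i(P,c)=\int\mathbb E_{\boldsymbol P_{-i}\sim\phi^{n-1}}[v(\boldsymbol P_{-i},P)]\,d\mu_c(\phi).$$

**Definition 5.** A rule is *$(\mu,\ell)$-strategy-proof* if
$$u\cdot Q_i(P,c)\ge u\cdot Q_i(P',c)$$
for every voter $i$, every posterior with $|c|\le\ell$, all $P\ne P'$, and every $u$ consistent with $P$. It is *strictly* so if these inequalities are strict. It is *$\delta$-relaxed $(\mu,\ell)$-strategy-proof* if the inequalities hold up to an additive $\delta/n$ for $\delta$-coarse $u$.

A Bayesian might count her own ranking among her observations, so that $c_P\ge1$. Our impossibility proofs use only constraints of this kind, so all our results hold under either convention.

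The *mean outcome* of $v$ is the polynomial map $V(\phi)=\mathbb E_{\boldsymbol P\sim\phi^n}[v(\boldsymbol P)]$. Let $\partial_{P,P'}$ denote the derivative in the direction $e_P-e_{P'}$. The product rule gives
$$\int\partial_{P,P'}V\,d\mu_c=\sum_{i=1}^n\big(Q_i(P,c)-Q_i(P',c)\big).\tag{2}$$

## 3 Strategy-Proof Voting w.r.t. Posterior Beliefs

### 3.1 The Uniform Prior

We begin with the constructive half of Theorem 1.

**Theorem 6.** *Let $k,\ell\ge1$ and $n\ge25k(\ell+m!)^2$. There is an anonymous, Pareto efficient, $(\lambda,\ell)$-strategy-proof rule $v$ for $n$ voters with $\operatorname{err}_k(v)=0$.*

Under this rule every voter expects exactly the same lotteries as under the random dictatorship. The proof is in Appendix A.

### 3.2 A General Framework for Rough Priors

Let $\mathcal X_\ell$ be the finite-dimensional space of polynomial maps of degree at most $\ell$ from $\Delta$ to its tangent space $\{w:\sum_Pw_P=0\}$.

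**Definition 7 (Rough prior).** A prior $\mu$ is *$\ell$-rough* if for every nonzero $X\in\mathcal X_\ell$ there is a compact set $\Omega$ in the interior of $\Delta$ such that $\int X\cdot\nabla f\,d\mu$ is unbounded over smooth functions $f$ supported in $\Omega$ with $|f|\le1$. It is *rough* if it is $\ell$-rough for every $\ell$.

Informally, one cannot integrate by parts against a rough prior.

A *target* is a continuous map $F:\Delta\to\Delta(\mathcal C)$ such that $F_y(\phi)=0$ whenever some $x$ is above $y$ in every ranking in the support of $\phi$. For example, if $0<\gamma\le1/m$, then $F_x\propto\max\{0,\,s_x-\max_ys_y+\gamma\}$ is a target. It agrees with plurality whenever the leader's margin is at least $\gamma$. Write $\hat{\boldsymbol P}\in\Delta$ for the empirical distribution of a profile $\boldsymbol P$.

**Theorem 8.** *Let $\mu$ be $\ell$-rough, let $F$ be a target, and let $\epsilon>0$. For every sufficiently large $n$ there is an anonymous, Pareto efficient, strictly $(\mu,\ell)$-strategy-proof rule $v$ with $|v_x(\boldsymbol P)-F_x(\hat{\boldsymbol P})|\le\epsilon$ for all $x$ and $\boldsymbol P$.*

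The proof is in Appendix A.

### 3.3 Examples of Rough Priors

**Example 9 (A small chance of coarseness).** Let $\mu$ be any prior with an atom at each point $(\mathbf 1+c)/(D+\ell)$, where $|c|=\ell$. These points are exactly the collapsed posteriors of [LLP14]. The rest of $\mu$ is arbitrary.

**Example 10 (An almost uniform density).** Let $\theta_1,\theta_2,\dots$ run periodically through an orthonormal basis of the tangent space, and let $0<\gamma\le1$. Let $\mu$ have the Weierstrass-type density
$$h(\phi)=A\Big(1+\gamma\sum_{j\ge1}j4^{-j}\cos(4^j\,\theta_j\cdot\phi)\Big),$$
where $A$ is the normalizing constant. Since $\sum_jj4^{-j}=4/9$, the density is positive, and it tends to $1$ uniformly as $\gamma\to0$. It is Hölder of every exponent $\alpha<1$, because $\sum_jj4^{-(1-\alpha)j}<\infty$.

**Theorem 11.** *The priors of Example 9 are $\ell$-rough, and those of Example 10 are rough.*

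The proof is in Appendix A.

## 4 Impossibility of Strategy-Proofness w.r.t. Smooth Priors

The next two theorems hold with a constant $C$ that depends only on $m$. Neither assumes anonymity or Pareto efficiency.

**Theorem 12.** *Let $1\le k\le n$ and $k\ell^2\ge Cn$. Every $(\lambda,\ell)$-strategy-proof rule $v$ for $n$ voters has $\operatorname{err}_k(v)\ge k/(Cn)$.*

**Theorem 13.** *Let $\mu$ have a Lipschitz density that is positive on all of $\Delta$, and let $\kappa\in(0,1]$. There are $\ell$ and $\delta>0$ such that, for every $n$, every $\delta$-relaxed $(\mu,\ell)$-strategy-proof rule $v$ for $n$ voters has $\operatorname{err}_{\lceil\kappa n\rceil}(v)\ge\kappa/C$.*

We derive both from a sequence of lemmas, which are proved in Appendix B.

Call two rankings *$z$-equivalent* if they place the same set of candidates above $z$. Following [Gib77], a rule is *localized* if, for every $z$, replacing a ballot by a $z$-equivalent one does not change the probability of $z$. Likewise, a map $G:\Delta\to\Delta(\mathcal C)$ is *localized* if moving mass between $z$-equivalent rankings never changes $G_z$.

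For a measurable $V:\Delta\to\Delta(\mathcal C)$, put
$$W(c)=\int V\,d\lambda_c.$$
Restricted to $|c|=j$, this is an anonymous rule for $j$ voters whose ballots have counts $c$. We say that $V$ is *$N$-localized* if these rules are localized for all $j\le N$.

**Lemma 14.** *Let $V$ be the mean outcome of a $(\lambda,\ell)$-strategy-proof rule. For every $j\le\ell-1$, the $j$-voter rule $W$ is strategy-proof in the classical sense, that is, for every fixed profile of the other voters. Moreover, $V$ is $(\ell-1)$-localized.*

This lemma already has a concrete consequence.

**Example 15 (Thirteen ballots).** Let $\mathcal C=\{x,y,z\}$. Consider rules, one for each $n$, such that $\operatorname{err}_{\lfloor\kappa n\rfloor}\to0$ for every $\kappa<1/2$. These include plurality, instant-runoff, all Condorcet rules, and the two main rules of [LLP14]. For large $n$ such a rule is not $(\lambda,13)$-strategy-proof.

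Suppose it were. Give $W$ four ballots each of $xyz$, $yzx$ and $zxy$. After a cyclic renaming we may assume $W_y\ge1/3$. Change the ballots $zxy$ to $xzy$. This leaves $W_y$ unchanged, so now $W_x\le2/3$. But under the new posterior $s_x\sim\mathrm{Beta}(10,8)$, and hence
$$W_x\ge\Pr[s_x>1/2]-o(1)=\tfrac12+\tbinom{17}{9}2^{-17}-o(1).$$
This exceeds $0.68$ for large $n$, a contradiction.

For the general bounds we need to know that a localized, nearly unanimous map is close to the random dictatorship.

**Lemma 16.** *Let $G:\Delta\to\Delta(\mathcal C)$ be localized. Then $G_x$ has a constant value $1-\epsilon_x$ on the face $\{s_x=1\}$. With $\epsilon=\max_x\epsilon_x$, we have $|G_x(\phi)-s_x(\phi)|\lesssim\epsilon$ for all $x$ and $\phi$.*

We next turn an $N$-localized map into a localized one. Let $S$ be the unit sphere of $\mathbb C^{\mathcal P}$, with uniform probability measure $\sigma$, and let $\pi(\xi)=(|\xi_P|^2)_P\in\Delta$. If $\xi\sim\sigma$, then $\pi(\xi)\sim\lambda$, and the phases of the coordinates are uniform, independent of each other and of $\pi(\xi)$. Both facts follow by normalizing a standard complex Gaussian vector.

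**Lemma 17.** *Let $V$ be $N$-localized. Let $K$ be a polynomial of degree at most $2N$, nonnegative on $[-1,1]$, with $\int K(\operatorname{Re}\langle\xi,\zeta\rangle)\,d\sigma(\zeta)=1$. Then there is a localized $G:\Delta\to\Delta(\mathcal C)$ such that*
$$G(\pi\xi)=\int K(\operatorname{Re}\langle\xi,\zeta\rangle)\,V(\pi\zeta)\,d\sigma(\zeta)\qquad\text{for all }\xi\in S.$$

We now measure how often $x$ loses near unanimity. Put $d=2(D-D/m)$ and
$$a_x(r)=\int_{\{1-s_x\le r^2\}}(1-V_x)\,d\lambda.$$
Under $\lambda$, the variable $t=1-s_x$ has density $\beta(t)\propto t^{d/2-1}(1-t)^{D/m-1}$. So the domain of integration has measure $\asymp r^d$ for $r\le1$.

**Lemma 18.** *There is a constant $B=B(m)$ with the following property. Let $V$ be the mean outcome of a rule with $\operatorname{err}_k(v)\le\eta$, where $1\le k\le n$, and let $0<R\le\sqrt{k/(2n)}$. Then*
$$a_x(r)\le B\big((r/R)^{d+3}a_x(R)+\eta r^d\big)\qquad\text{for all }x\text{ and }0<r\le R.\tag{3}$$

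The main step is that an $N$-localized map cannot decay this quickly unless $\eta$ is large.

**Lemma 19.** *There is a constant $C_0=C_0(m)\ge1$ with the following property. Let $V$ be $N$-localized and satisfy (3) for some $R\in(0,1]$ and $\eta\ge0$. If $N\ge C_0/R$, then $\eta\ge R^2/C_0$.*

The last lemma passes from a Lipschitz prior to the uniform one.

**Lemma 20.** *Let $\mu$ be as in Theorem 13. For each $\ell$, let $V^{(\ell)}$ be the mean outcome of a $(1/\ell)$-relaxed $(\mu,\ell)$-strategy-proof rule, for any number of voters. Every subsequential weak-$\ast$ limit of the $V^{(\ell)}$ in $L^\infty(\lambda)$ is $N$-localized for every $N$.*

We can now prove both theorems, with $C=8C_0^2$.

*Proof of Theorem 12.* Take $R=\sqrt{k/(2n)}$ and $\eta=\operatorname{err}_k(v)$. By Lemmas 14 and 18, $V$ is $(\ell-1)$-localized and satisfies (3). The hypothesis gives $\ell\ge2C_0/R\ge2$, so $\ell-1\ge C_0/R$. Lemma 19 now gives $\eta\ge k/(2C_0n)\ge k/(Cn)$. ∎

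*Proof of Theorem 13.* Suppose the theorem fails. Then for each $\ell$ there is a $(1/\ell)$-relaxed $(\mu,\ell)$-strategy-proof rule whose error is below $\eta=\kappa/C$. By Lemma 18, its mean outcome satisfies (3) with $R=\sqrt{\kappa/2}$. A subsequence of these mean outcomes converges weak-$\ast$ to some $V:\Delta\to\Delta(\mathcal C)$, and (3) passes to the limit. Lemmas 20 and 19 give $\eta\ge\kappa/(2C_0)>\kappa/C$, a contradiction. ∎

## Appendix A: Proofs for Section 3

**Proof of Theorem 6.** Put $N=\ell+D$ and $M=\lceil n/2\rceil-1$. Then $M-1\ge12kN^2$.

*A weight orthogonal to polynomials.* Let $q$ be a polynomial of degree at most $N$, and let $\|q\|$ be the maximum of $|q|$ on the real interval $[1,M]$. Markov's inequality for polynomials gives $|q'|\le2N^2\|q\|/(M-1)$ there. Hence $|q|\ge\|q\|/2$ on a closed subinterval of length $(M-1)/(4N^2)\ge3k$. This subinterval contains at least $2k$ integers larger than $k$, so
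$$\Big|\sum_{j=1}^kq(j)\Big|\le k\|q\|\le\sum_{j=k+1}^M|q(j)|.$$
Thus $(q(j))_{k<j\le M}\mapsto-\sum_{j=1}^kq(j)$ is a well-defined linear functional of norm at most $1$ for the $1$-norm. By Hahn–Banach, it is represented by numbers $\omega(k+1),\dots,\omega(M)\in[-1,1]$. Set $\omega=1$ on $\{1,\dots,k\}$ and $\omega=0$ outside $\{1,\dots,M\}$. Then
$$\sum_{j=1}^M\omega(j)q(j)=0\qquad\text{whenever }\deg q\le N.\tag{4}$$

*The rule.* Let $t_x$ be the number of voters with top choice $x$, and let $\mathbf 1_x$ be the lottery that elects $x$. Define
$$v=v_{dict}+\sum_x\omega(n-t_x)\sum_{y\ne x}\frac{t_y}{n}(\mathbf 1_x-\mathbf 1_y).$$
Since $M<n/2$, at most one $x$ has $\omega(n-t_x)\ne0$. If this $x$ has $j$ dissenters, then
$$v_y=(1-\omega(j))\frac{t_y}{n}\ge0\quad(y\ne x),\qquad v_x=1-(1-\omega(j))\frac jn>0.$$
So $v$ is an anonymous voting rule with $\operatorname{err}_k(v)=0$. It elects only candidates that some voter ranks first, so it is Pareto efficient.

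*Incentives.* Fix a voter, a report $P$, counts $c$ with $|c|\le\ell$, and candidates $y\ne x$. The posterior $\lambda_c$ is Dirichlet with parameters $\mathbf 1+c$, whose sum is $A=D+|c|\le N$. Let $A_y$ be the sum of the parameters of the rankings with top $y$, and let $A'=A-A_x$. Among the other $n-1$ voters, the number of dissenters from $x$ equals $j$ with the beta-binomial probability
$$p(j)=\binom{j+A'-1}{A'-1}\binom{n-j+A_x-2}{A_x-1}\Big/\binom{n+A-2}{A-1}.$$
This is a polynomial in $j$ of degree $A-2$. Given $j$, the expected number of these dissenters with top $y$ is $jA_y/A'$.

It follows that $\mathbb E[t_y\,\omega(n-t_x)]=\sum_{j=1}^M\omega(j)q(j)$, where
$$q(j)=\begin{cases}p(j)\,jA_y/A'&\text{if }top(P)=x,\\ p(j-1)\big((j-1)A_y/A'+[top(P)=y]\big)&\text{otherwise.}\end{cases}$$
In both cases $\deg q\le N$, so the expectation vanishes by (4). Hence every $Q_i(P,c)$ is the same for $v$ as for $v_{dict}$, which is strategy-proof. ∎

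**Proof of Theorem 8.** For a smooth function $f$ on $\Delta$, define $\Lambda f\in\mathcal X_\ell^\ast$ by $(\Lambda f)(X)=\int X\cdot\nabla f\,d\mu$. Let $B_nf(\phi)=\mathbb E_{\boldsymbol P\sim\phi^n}f(\hat{\boldsymbol P})$ be the Bernstein polynomial of $f$. We use two standard facts: $B_nf\to f$ uniformly for continuous $f$, and $\nabla B_nf\to\nabla f$ uniformly for smooth $f$.

*Small perturbations have arbitrary effects.* For a compact set $\Omega$ in the interior of $\Delta$, let $U_\Omega$ be the set of smooth $f$ supported in $\Omega$ with $|f|\le1$. The fields $X$ for which $(\Lambda f)(X)$ is bounded on $U_\Omega$ form a subspace of $\mathcal X_\ell$. These subspaces shrink as $\Omega$ grows, and by roughness their intersection is $\{0\}$. Since the dimension is finite, one of them is already $\{0\}$. Fix such an $\Omega$.

The set $\Lambda(U_\Omega)$ is convex and symmetric, and it lies in no half-space. It is therefore all of $\mathcal X_\ell^\ast$. By scaling, $\Lambda(bU_\Omega)=\mathcal X_\ell^\ast$ for every $b>0$.

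*Correcting the target.* Let $\Pi$ be the mean outcome of the punishing rule of [LLP14]:
$$\Pi_x(\phi)=\binom m2^{-1}\sum_P\phi_P\,(m-\operatorname{rank}_P(x)).$$
Choose $j$ large and $\gamma>0$ small, so that $F'_x=(1-\gamma)B_jF_x+\gamma s_x$ is within $\epsilon/2$ of $F_x$ for all $x$. Then $F'$ is a polynomial target. Choose $b\in(0,\epsilon/4]$ such that every $F'_x$ is at least $2b$ on $\Omega$.

For all candidates but one, choose $f_x\in(b/m)U_\Omega$ with $\Lambda(F'_x+f_x)=\Lambda\Pi_x$. Let the last $f_x$ be minus the sum of the others. It lies in $bU_\Omega$ and satisfies the same equation, because $\sum_xF'_x=\sum_x\Pi_x=1$. Put $G=F'+f$.

*Passing to $n$ voters.* Choose a space $E$ of smooth functions supported in $\Omega$ such that $\Lambda:E\to\mathcal X_\ell^\ast$ is an isomorphism. The maps $\Lambda B_n:E\to\mathcal X_\ell^\ast$ converge to this isomorphism. So for large $n$ there are unique $g_x\in E$ with
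$$\Lambda B_n(G_x+g_x)=\Lambda\Pi_x.$$
Uniqueness gives $\sum_xg_x=0$. Since $\Lambda B_nG_x\to\Lambda\Pi_x$, we have $|g_x|\le b$ for large $n$.

Define $v(\boldsymbol P)=(G+g)(\hat{\boldsymbol P})$. This is an anonymous voting rule within $\epsilon$ of $F$. It differs from $F'$ only at profiles in which every ranking occurs, and at such profiles no candidate is dominated. So $v$ is Pareto efficient.

Its mean outcome satisfies $\Lambda V_x=\Lambda\Pi_x$. Evaluating at $X=\phi^c(e_P-e_{P'})$, and using (2) and anonymity, we get
$$n\big(Q_i(P,c)-Q_i(P',c)\big)=\Pi(e_P)-\Pi(e_{P'}).$$
By the rearrangement inequality, the right side has positive inner product with every $u$ consistent with $P$. ∎

**Proof of Theorem 11.** Fix a nonzero $X\in\mathcal X_\ell$.

*Example 9.* For $|c|=\ell$, the polynomial $\prod_P\prod_{i=1}^{c_P}((D+\ell)\phi_P-i)$ has degree $\ell$. Among the listed atoms, it is nonzero exactly at the one indexed by $c$. By counting dimensions, these polynomials form a basis of the polynomials of degree at most $\ell$ on $\Delta$. Hence $X(\phi^\circ)\ne0$ at some listed atom $\phi^\circ$, which is an interior point.

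Take a smooth compactly supported function $\chi$ on the tangent space with $|\chi|\le1$ and $X(\phi^\circ)\cdot\nabla\chi(0)>0$. Put $f_r(\phi)=\chi((\phi-\phi^\circ)/r)$. As $r\to0$, dominated convergence gives
$$r\int X\cdot\nabla f_r\,d\mu\longrightarrow\mu(\{\phi^\circ\})\,X(\phi^\circ)\cdot\nabla\chi(0)>0.$$
So the integrals are unbounded.

*Example 10.* Here implicit constants may depend on everything except $j$ and $w$. Choose a basis vector $\theta$ with $X\cdot\theta\not\equiv0$. Choose a smooth $\chi$, compactly supported in the interior, such that $|\chi|\le1$ and $g=\chi\,X\cdot\theta$ has nonzero integral. For $j$ with $\theta_j=\theta$, put $f_j=\chi\sin(4^j\theta\cdot\phi)$. Then
$$\int X\cdot\nabla f_j\,d\mu=4^j\int g\cos(4^j\theta\cdot\phi)\,h\,d\lambda+O(1).$$
Expand $h$, and write the products of cosines as sums. The $j$th term of the series produces the constant $A\gamma j4^{-j}/2$. Every other resulting term has a frequency $w$ with $|w|\ge\frac34 4^j$, and the coefficients have bounded sum. Since $g$ is smooth and compactly supported, $\int g\cos(w\cdot\phi)\,d\lambda=O(|w|^{-2})$. The displayed quantity is therefore $\frac12A\gamma j\int g\,d\lambda+O(1)$, which is unbounded. ∎

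## Appendix B: Proofs for the Impossibility Results

We use two observations. First, let $P$ and $P'$ be $z$-equivalent and let $Y\in\mathbb R^{\mathcal C}$. Then
$$\left.\begin{array}{l}u\cdot Y\ge0\text{ for all }u\text{ consistent with }P\\ u\cdot Y\le0\text{ for all }u\text{ consistent with }P'\end{array}\right\}\ \Longrightarrow\ Y_z=0.\tag{5}$$
Indeed, let $U$ be the set of candidates above $z$. The indicators of $U$ and of $U\cup\{z\}$ are limits of utilities of both kinds, so $Y$ sums to zero on both sets.

Second, let $P\ne P'$ and $\psi=\phi^{c+e_P+e_{P'}}$. Then $\partial_{P,P'}\psi=(c_P+1)\phi^{c+e_{P'}}-(c_{P'}+1)\phi^{c+e_P}$. By (1), the two terms have the same integral $A>0$. Hence, for every bounded measurable $V$,
$$-\int V\,\partial_{P,P'}\psi\,d\lambda=A\big(W(c+e_P)-W(c+e_{P'})\big).\tag{6}$$

**Proof of Lemma 14.** Let $|c|=j-1$, so that $|c+e_P+e_{P'}|\le\ell$. Let $u$ be consistent with $P$. By (2) and strategy-proofness, $u\cdot\int\psi\,\partial_{P,P'}V\,d\lambda\ge0$.

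The function $\psi$ vanishes at both ends of every maximal segment of $\Delta$ in the direction $e_P-e_{P'}$. So we may integrate by parts with no boundary term, and (6) gives $u\cdot W(c+e_P)\ge u\cdot W(c+e_{P'})$. This is classical strategy-proofness. Exchanging $P$ and $P'$ and applying (5) shows that $W$ is localized. ∎

**Proof of Lemma 16.** All rankings with top $x$ are $x$-equivalent, which proves the first assertion.

Represent $\phi$ by finitely many blocks, each with a mass and a ranking. A *swap* exchanges two adjacent candidates in one block, and its *effect* is the resulting change in $G$. A swap of $\{x,y\}$ changes only $G_x$ and $G_y$, by opposite amounts. Its effect is unaltered if we first swap a different pair in a different block. Indeed, that pair omits one of $x$ and $y$, and either of these two coordinates determines the effect.

*Only top choices matter.* Suppose that $\phi$ and $\phi'$ have the same top shares. Represent them by blocks of equal masses and equal top choices. Fix a candidate $w$, and convert the blocks with top $w$ from their $\phi$-rankings to their $\phi'$-rankings, by swaps not involving $w$.

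The total effect is the same if we first raise $w$ to the top of all other blocks. In that case the conversion begins and ends on the face $\{s_w=1\}$, where $G_w$ is constant and the other coordinates lie in $[0,\epsilon]$. So each coordinate changes by at most $\epsilon$. Doing this for each $w$ in turn gives $|G_x(\phi)-G_x(\phi')|\le m\epsilon$.

*Approximate additivity.* Let $f_x(t)$ be the value of $G_x$ when mass $t$ ranks $x$ first and the rest ranks $x$ last. This is well defined because $G$ is localized. We have $f_x(0)\le\epsilon$ and $f_x(1)\ge1-\epsilon$. The previous step gives $|G_x(\phi)-f_x(s_x(\phi))|\le m\epsilon$. Therefore $\sum_xf_x(s_x)=1+O(\epsilon)$ for every probability vector $s$.

Give three distinct candidates $x,y,z$ first the shares $(t,t',1-t-t')$ and then the shares $(t+t',0,1-t-t')$. Subtracting yields
$$f_x(t)+f_y(t')=f_x(t+t')+O(\epsilon).$$
Taking $t=0$ shows that $f_y=f_x+O(\epsilon)$. So $q(t)=f_x(t)-t$ satisfies $q(t+t')=q(t)+q(t')+O(\epsilon)$ and $|q(1)|\le\epsilon$.

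*Doubling.* Let $M=\sup|q|\le1$. For $t\le1/2$ we have $2|q(t)|\le M+O(\epsilon)$. For $t>1/2$ we have $|q(t)|\le|q(1-t)|+O(\epsilon)$. Thus $M\le M/2+O(\epsilon)$, and so $M=O(\epsilon)$. ∎

**Proof of Lemma 17.** Fix $\xi$, and put $\phi=\pi\xi$ and $Z=\langle\xi,\zeta\rangle$. Condition on $\pi\zeta=\phi'$ and average over the phases of $\zeta$. The law of $Z$ is invariant under rotations of $\mathbb C$, so the odd moments of $\operatorname{Re}Z$ vanish. For the even moments, orthogonality of distinct monomials in the phases gives
$$\mathbb E(\operatorname{Re}Z)^{2j}=4^{-j}\binom{2j}j\mathbb E|Z^j|^2=4^{-j}\binom{2j}j\sum_{|c|=j}\Big(\frac{j!}{c!}\Big)^2\phi^c(\phi')^c.$$
Multiply by $V(\phi')$ and integrate, using (1). It follows that $\int(\operatorname{Re}Z)^{2j}V(\pi\zeta)\,d\sigma(\zeta)$ is a constant multiple of
$$\sum_{|c|=j}\frac{j!}{c!}\,\phi^c\,W(c).$$
This is the mean outcome of the $j$-voter rule $W$. For $j\le N$ that rule is localized, so its $z$-coordinate depends only on the $z$-equivalence classes of the ballots. Its mean outcome is therefore localized too.

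The integral in the lemma is a linear combination of these maps with $j\le N$. So it depends only on $\phi$ and has the required invariance. It lies in $\Delta(\mathcal C)$ because it is an average of values of $V$. ∎

**Proof of Lemma 18.** Under $\lambda$, the normalized restrictions of $\phi$ to the rankings with and without top $x$ are jointly independent of $t=1-s_x$. Hence
$$\mathbb E[1-V_x\mid t]=\sum_{j=0}^ng_j\binom njt^j(1-t)^{n-j},$$
where $g_j\ge0$ does not depend on $t$ and is an average of $1-v_x$ over profiles with $j$ dissenters. The terms with $j\le k$ sum to at most $\eta$, so they contribute $O(\eta r^d)$ to $a_x(r)$.

Let $g(t)$ be the sum of the remaining terms. For $j\ge k+1$, the function $t^{j-3/2}(1-t)^{n-j}$ increases up to $t=(j-\frac32)/(n-\frac32)$, which is at least $k/(2n)$. So $g(t)/t^{3/2}$ is nondecreasing on $(0,R^2]$.

Put $\alpha=(r/R)^2$. For $t\le R^2\le1/2$ we have $g(\alpha t)\le\alpha^{3/2}g(t)$ and $\beta(\alpha t)\lesssim\alpha^{d/2-1}\beta(t)$. Therefore
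$$\int_0^{r^2}g\beta\,dt=\alpha\int_0^{R^2}g(\alpha t)\beta(\alpha t)\,dt\lesssim(r/R)^{d+3}a_x(R).\qquad∎$$

**Proof of Lemma 19.** Let $L\ge2$ be an integer with $\tau:=1/L\le R$ and $(D+1)L\le N$. We choose $L$ at the end, and no implicit constant depends on it.

*The kernel.* Define
$$K(\cos\theta)=A_L\left(\frac{\sin(L\theta/2)}{\sin(\theta/2)}\right)^{4D+2},$$
with $A_L$ chosen to give the normalization in Lemma 17. This is a nonnegative polynomial of degree $(2D+1)(L-1)\le2N$. Write $K(\xi,\zeta)$ for $K(\operatorname{Re}\langle\xi,\zeta\rangle)$, and put
$$J(\xi,\zeta)=L^{2D-1}(1+L|\xi-\zeta|)^{-(4D+2)}.$$

If $\theta$ is the angle between $\xi$ and $\zeta$, then $|\xi-\zeta|=2\sin(\theta/2)$. So the ratio of sines has absolute value $\lesssim L/(1+L|\xi-\zeta|)$ everywhere, and is $\gtrsim L$ when $|\xi-\zeta|\le\tau$. A cap of radius $r\le2$ has measure $\asymp r^{2D-1}$. Summing over dyadic shells gives $A_L\asymp L^{-(2D+3)}$, and then
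$$K\lesssim J,\qquad\int_{|\xi-\zeta|\le\tau}K\,d\sigma(\xi)\gtrsim1,\qquad\int_{|\xi-\zeta|\ge r}J\,d\sigma(\xi)\lesssim(1+Lr)^{-(2D+3)}.\tag{7}$$

Let $G$ be the localized map from Lemma 17. Choose $x$ with $\epsilon_x=\epsilon$ in Lemma 16, and write $a=a_x$. On the sphere, put
$$H(\zeta)=1-V_x(\pi\zeta),\qquad\rho(\zeta)=\sqrt{1-s_x(\pi\zeta)},\qquad T_r=\{\rho\le r\}.$$
Then $H\ge0$, $a(r)=\int_{T_r}H\,d\sigma$, and $\sigma(T_r)\lesssim r^d$ for all $r>0$. The function $\rho$ is the norm of a coordinate projection, so it is $1$-Lipschitz. By Lemma 16, the function $g(\xi)=\int K(\xi,\zeta)H(\zeta)\,d\sigma(\zeta)=1-G_x(\pi\xi)$ satisfies
$$|g-\rho^2|\lesssim\epsilon\ \text{ on }S,\qquad g=\epsilon\ \text{ on }T_0.\tag{8}$$

*An upper bound on $a$.* Let $r\ge\tau$. The cap of radius $\tau$ about any point of $T_r$ lies in $T_{2r}$. So (7) and (8) give
$$a(r)\lesssim\int_{T_{2r}}g\,d\sigma\lesssim r^d(r^2+\epsilon).$$
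Use this directly for $r\ge R$. For $r\le R$, use it at $R$ and apply (3). In both cases we obtain
$$a(r)\lesssim r^d\big((r/R)^3(R^2+\epsilon)+\eta\big)\qquad(r\ge\tau).\tag{9}$$

*A lower bound near the face.* Let $\xi\in T_\tau$. Projecting $\xi$ onto the coordinates with top $x$ and normalizing gives a point $\xi'\in T_0$ with $|\xi-\xi'|\le2\tau$. Then $J(\xi',\cdot)\lesssim J(\xi,\cdot)$. So both $g(\xi)$ and $\epsilon=g(\xi')$ are $\lesssim\int J(\xi,\zeta)H(\zeta)\,d\sigma(\zeta)$. With (8), this gives
$$\rho(\xi)^2+\epsilon\lesssim\int J(\xi,\zeta)H(\zeta)\,d\sigma(\zeta).$$

Integrate over $\xi\in T_\tau$. By the formula for $\beta$, the left side becomes $\gtrsim\tau^d(\tau^2+\epsilon)$. On the right, $|\xi-\zeta|\ge\rho(\zeta)-\tau$, so (7) gives
$$\int_{T_\tau}J(\xi,\zeta)\,d\sigma(\xi)\lesssim\max\{1,\rho(\zeta)/\tau\}^{-(2D+3)}.$$
Splitting into dyadic ranges of $\rho(\zeta)$ and applying (9), we get
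$$\tau^d(\tau^2+\epsilon)\lesssim\sum_{i\ge0}2^{-i(2D+3)}a(2^i\tau)\lesssim\tau^d\big((\tau/R)^3(R^2+\epsilon)+\eta\big).$$
The series converges because $d<2D$.

*Choosing $L$.* Since $\tau\le R$, we have $(\tau/R)^3(R^2+\epsilon)\le(\tau/R)(\tau^2+\epsilon)$. So there is $C_1=C_1(m)\ge1$ with
$$\tau^2+\epsilon\le C_1\frac\tau R(\tau^2+\epsilon)+C_1\eta.$$
Take $L=\lceil2C_1/R\rceil\le3C_1/R$, which is allowed if $N\ge3(D+1)C_1/R$. The first term on the right is then at most half of the left side. Hence $\eta\ge\tau^2/(2C_1)\ge R^2/(18C_1^3)$. The lemma follows with $C_0=\max\{3(D+1)C_1,\,18C_1^3\}$. ∎

**Proof of Lemma 20.** Let $h$ be the density and $V$ the limit. Fix distinct $z$-equivalent rankings $P$ and $P'$, and write $\partial=\partial_{P,P'}$. Fix $c$, and let $\psi=\phi^c\phi_P\phi_{P'}$. Since $h$ is Lipschitz, we may integrate by parts as in Lemma 14:
$$Y^{(\ell)}:=\int\psi h\,\partial V^{(\ell)}\,d\lambda=-\int V^{(\ell)}\,\partial(\psi h)\,d\lambda.$$
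Along the subsequence, $Y^{(\ell)}$ converges to $Y=-\int V\,\partial(\psi h)\,d\lambda$.

Let $u$ be consistent with $P$. For large $\ell$, the utility $u$ is $(1/\ell)$-coarse and $|c|+2\le\ell$. Then (2) and $\int\psi\,d\mu\le1$ give $u\cdot Y^{(\ell)}\ge-1/\ell$. So $u\cdot Y\ge0$. In the same way, $u\cdot Y\le0$ for every $u$ consistent with $P'$. By (5), $Y_z=0$. Taking linear combinations over $c$, we obtain
$$\int V_z\,\partial(q\,\phi_P\phi_{P'}h)\,d\lambda=0\qquad\text{for every polynomial }q.$$

Now fix $c$ again. The function $\phi^c/h$ is Lipschitz. By extending it, mollifying it and taking Bernstein polynomials, we find polynomials $q_j$ that converge to it in $L^1(\lambda)$ together with their first derivatives. Since $\phi_P\phi_{P'}h$ is Lipschitz, $\partial(q_j\phi_P\phi_{P'}h)\to\partial\psi$ in $L^1(\lambda)$. Hence $\int V_z\,\partial\psi\,d\lambda=0$, and (6) gives $W_z(c+e_P)=W_z(c+e_{P'})$. This holds for every $c$, so $V$ is $N$-localized for every $N$. ∎
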